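# A SHORT PROOF OF THE GLOBAL $L^2$ ERROR BOUND FOR NEURAL POLICY ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the global $L^2$ error bound of Kim et al. (2025) for physics-informed policy iteration on second-order Hamilton–Jacobi–Bellman (HJB) equations. Each iterate is compared directly with the value function. One inequality for a concave function of a real variable controls both the drift and the forcing of the error equation, and two test functions then give a one-step contraction. The proof needs no auxiliary sequences, no existence theory for policy evaluation, and no Lipschitz estimate for the greedy policy. It yields the original rate under the original smallness condition, with exponential convergence of exact policy iteration as a special case.

## 1 INTRODUCTION

Policy iteration (Howard, 1960) solves an HJB equation through a sequence of linear equations. When these are solved by neural networks, each iterate $\tilde v_n$ leaves a residual, which affects all later policies. The main result of Kim et al. (2025, Theorem 2) says that these errors do not accumulate. If every residual has $L^2$ norm at most $p$, and two explicit constants $\kappa,\tilde\kappa$ are less than one, then the value function $V$ satisfies

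$$\|\tilde v_n-V\|_2\le C(p+\kappa^n+\tilde\kappa^n). \tag{1}$$

The original proof introduces two more sequences: the exact policy iterates and the exact evaluations of the learned policies. It constructs them by the Lax–Milgram theorem, proves that the greedy policy is Lipschitz in the gradient, splits the error into three parts, and solves two recursions.

In this work, we estimate only $V-\tilde v_n$. Our contributions are:

- We derive (1) from one error equation and one recursion. Zero residual gives the convergence of exact policy iteration (Kim et al., 2025, Theorem 1).
- We need only $\tilde\kappa<1$, and no uniform bound on the gradients of the iterates. The term $\kappa^n$ can be omitted.
- We repair the original energy estimate, which uses a divergence bound that feedback policies need not satisfy.

## 2 RELATED WORK

**Convergence of Policy Iteration.** Puterman & Brumelle (1979) interpreted policy iteration as Newton's method. Kerimkulov et al. (2020) proved exponential convergence and stability on a finite horizon, and outlined the case of a large discount. Energy estimates for the iteration appear in Tang et al. (2025) and Tran et al. (2025). For parabolic equations, Gomes et al. (2026) use a linear bound on the Newton remainder for global convergence and a quadratic bound for local convergence. Here the quadratic bound enters the global estimate.

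**Inexact and Neural Evaluation.** Ito et al. (2021) proved superlinear convergence of inexact policy iteration on bounded domains. A later version of the source paper (Kim et al., 2026) proves a different, interior estimate, and assumes convergence of the exact iteration.

The argument closest to ours is that of Yang & Kim (2026, Theorem 3.6), which builds on Guo et al. (2025). They already compare the inexact iterate directly with the solution, for a periodic parabolic problem with measurable policies. Their constants involve $\|b\|_\infty$, where $b$ is the drift, and are absorbed by an exponential weight in time. The stationary problem has no such weight. There, the same estimate requires $\|b\|_\infty$ to be small relative to the discount and diffusion, which the hypothesis of (1) does not imply.

**Classical Tools.** The upper bound in (11) below is the gradient inequality of Polyak (1963). Testing with a truncation is the method of Stampacchia (1965). Pairing a bound on the solution with a quadratic gradient term is familiar from elliptic equations with natural growth. Our contribution is to combine these tools so that they give (1) with its stated threshold and rate.

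## 3 THE DISCOUNTED STOCHASTIC CONTROL PROBLEM

Consider the diffusion $dX_t=b(X_t,a_t)\,dt+\sigma\,dW_t$ in $\mathbb R^d$, with controls in $A\subset\mathbb R^m$, running reward $L$, and discount $\lambda$. Its HJB equation is

$$\lambda V-\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2V)=\max_{a\in A}F_x(a),\qquad F_x(a):=L(x,a)+b(x,a)\cdot\nabla V(x). \tag{2}$$

As in Kim et al. (2025), $V$ is a Lipschitz viscosity solution with continuous gradient. It therefore also solves (2) in distributions (Appendix A.3).

**Notations** We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb R^d)$, $(f,g):=\int fg\,dx$, and $H^1:=H^1(\mathbb R^d)$. A function $f$ is $\mu$-strongly concave if $f+\frac\mu2|\cdot|^2$ is concave. A policy is a measurable map $\mathbb R^d\to A$. Set $M:=\|\nabla V\|_\infty$.

**Assumption 1.**

*(A1) $A$ is nonempty, compact and convex.*

*(A2) $b$ is $C^1$, and both $b(x,\cdot)$ and $\partial_ab(x,\cdot)$ are $\tilde B$-Lipschitz. Moreover $\lambda>B/2$, where*
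$$B:=\sup_{a\in A}\big(\|b(\cdot,a)\|_\infty+\|\operatorname{div}_xb(\cdot,a)\|_\infty\big).$$

*(A3) $L$ is continuous, and $L(x,\cdot)$ is $L_a$-Lipschitz and $\mu_a$-strongly concave, with $\mu_a>\tilde BM$.*

*(A4) $\sigma$ is constant and $\nu I\le\sigma\sigma^\top\le\Lambda I$, with $\nu>0$.*

Throughout, we use

$$\gamma:=\lambda-\tfrac B2,\qquad \mu:=\mu_a-\tilde BM,\qquad \ell:=L_a+\tilde BM,\qquad K:=\frac{\tilde B\ell}{\mu},\qquad \rho:=\frac{K}{\sqrt{\nu\gamma}}.$$

The rates in (1) are $\tilde\kappa=C_R/\sqrt{\nu\gamma}$ and $\kappa=\max\{C_R/\gamma,\tilde\kappa\}$, where

$$C_R=\theta\Big(L_a+\tilde B\max_{q\in\{2,\infty\}}\{\|\nabla V\|_q,\|\nabla v_n\|_q\}\Big),\qquad \theta=\frac{\tilde B}{\mu_a-\tilde BM'}.$$

Here $v_n$ are the exact iterates, and $\theta$ is the constant obtained in Proposition 2 of Kim et al. (2025). That proposition requires $\mu_a>\tilde BM'$, where $M'$ bounds the gradients to which it is applied. These include $\nabla V$, so $M\le M'$. Hence $K\le C_R$ and

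$$\rho\le\tilde\kappa\le\kappa. \tag{3}$$

Our (A3) differs from the printed one, which takes $L$ nonnegative, strongly *convex* in $a$, and $O(|x|^{-\beta})$ uniformly in $a$, with $\beta>d+2$. Concavity is the sign appropriate to maximization, and Kim et al. (2026) adopt it. No case is lost by the change. Indeed, the printed conditions give

$$\tfrac{\mu_a}{8}|a-a'|^2\le\sup_A L(x,\cdot)\to0\qquad(|x|\to\infty),$$

so they force $A$ to be a point, and then strong concavity also holds. We drop nonnegativity and decay so that nontrivial problems are covered. For example, let $A$ be the unit ball, $b=a$, and $L=g(x)-|a|^2/2$ with $g\in C_c^\infty$. Then $M\le\|\nabla g\|_\infty/\lambda$, so Assumption 1 and $\rho<1$ hold for large $\lambda$.

## 4 HOWARD'S ALGORITHM WITH RESIDUALS

For a policy $a$, define

$$\mathcal L_au:=\lambda u-\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2u)-b(\cdot,a)\cdot\nabla u.$$

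Its bilinear form, which is bounded on $H^1$, is

$$\mathcal E_a(u,\varphi):=\int\Big(\lambda u\varphi+\tfrac12\sigma\sigma^\top\nabla u\cdot\nabla\varphi-(b(\cdot,a)\cdot\nabla u)\varphi\Big)\,dx.$$

---
**Algorithm 1** Policy Iteration with Inexact Evaluation

Start from a policy $\tilde a_0$. For $n=0,1,2,\dots$:

1. *Evaluation.* Find $\tilde v_n$ whose residual $r_n:=\mathcal L_{\tilde a_n}\tilde v_n-L(\cdot,\tilde a_n)$ satisfies $\|r_n\|_2\le p_n$.
2. *Improvement.* Choose a policy with $\tilde a_{n+1}(x)\in\arg\max_{a\in A}\{L(x,a)+b(x,a)\cdot\nabla\tilde v_n(x)\}$ almost everywhere.

---

The physics-informed method performs the first step by training a network. Howard's exact algorithm is the case $p_n=0$. Put $p:=\sup_np_n$, and define the error and the Hamiltonian gap by

$$w_n:=V-\tilde v_n,\qquad G(x,a):=\max_AF_x-F_x(a),\qquad G_n(x):=G(x,\tilde a_n(x)).$$

Equation (2) says that $\mathcal L_aV=L(\cdot,a)+G(\cdot,a)$ for every policy $a$. Subtracting the definition of $r_n$ gives the error equation

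$$\mathcal L_{\tilde a_n}w_n=G_n-r_n. \tag{4}$$

As in the original energy argument, we work with errors $w_n\in H^1$. For completeness, Appendix A.3 shows that under the original hypotheses this is automatic for iterates of at most polynomial growth, such as the networks used there.

## 5 ERROR ANALYSIS OF PHYSICS-INFORMED POLICY ITERATION

Assumption 1 is in force from now on. We first bound the drift and the forcing in (4). Both bounds come from restricting $F_x$ to a segment.

**Proposition 1** (Drift oscillation and Hamiltonian gap).

*(i) There is $\bar a\in A$ such that $|b(x,a)-b(x,\bar a)|\le K$ for all $x$ and $a$.*

*(ii) If $z\in\mathbb R^d$ and $a$ maximizes $L(x,\cdot)+b(x,\cdot)\cdot z$ over $A$, then*

$$0\le G(x,a)\le\frac1{2\mu}\min\big\{\ell,\ \tilde B|\nabla V(x)-z|\big\}^2.$$

The proof is in Appendix A.1. By (i), the drift of any policy is close to that of a constant action, to which the divergence bound in (A2) applies. This gives coercivity in the $H^1$ norm

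$$N(u):=\max\Big\{\|u\|_2,\ \sqrt{\tfrac{\nu}{2\gamma}}\,\|\nabla u\|_2\Big\}.$$

**Proposition 2** (Coercivity for measurable policies). *If $\rho<1$, then for every policy $a$ and every $u\in H^1$,*

$$\mathcal E_a(u,u)\ge\tfrac\gamma2N(u)^2. \tag{5}$$

The proof is in Appendix A.2. We now test (4) twice. The first test bounds $w_n$ from above, up to a term of the size of the residual. The second uses that bound to estimate $(G_n,w_n)$.

**Proposition 3** (One-step recursion). *If $\rho<1$, then for $n\ge1$,*

$$N(w_n)\le\rho N(w_{n-1})+\frac{3p_n}{\gamma}. \tag{6}$$

*Proof.* Write $\mathcal E:=\mathcal E_{\tilde a_n}$ and

$$S:=N(w_n),\qquad T:=\rho N(w_{n-1}),\qquad k:=\frac{\ell^2}{2\mu\lambda},\qquad h:=\frac K2|\nabla w_{n-1}|.$$

The definitions give $\|h\|_2\le\gamma T/\sqrt2$. Proposition 1(ii), with $z=\nabla\tilde v_{n-1}(x)$, gives

$$0\le G_n\le\lambda k,\qquad \lambda k\,G_n\le h^2,\qquad\text{and hence}\qquad G_n\le h. \tag{7}$$

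In particular $G_n\in L^2$, so (4) can be tested with any function in $H^1$.

First take $u:=(w_n-k)^+\in H^1$. On $\{u>0\}$ we have $w_n=u+k$ and $\nabla w_n=\nabla u$, while $\nabla u=0$ almost everywhere else. By (5) and (7),

$$\tfrac\gamma2\|u\|_2^2\le\mathcal E(u,u)=\int(G_n-\lambda k-r_n)u\,dx\le p_n\|u\|_2. \tag{8}$$

Thus $\|u\|_2\le2p_n/\gamma$.

Next take $w_n$ itself. Since $w_n\le k+u$, (7) gives $G_nw_n\le h^2/\lambda+hu$. Using (5) and $\gamma\le\lambda$, we obtain

$$\tfrac\gamma2S^2\le(G_n-r_n,w_n)\le\frac{\|h\|_2^2}{\lambda}+\|h\|_2\|u\|_2+p_nS\le\tfrac\gamma2T^2+\sqrt2\,p_nT+p_nS. \tag{9}$$

Therefore $S^2-T^2\le\frac{3p_n}{\gamma}(S+T)$. If $S+T=0$, there is nothing to prove. Otherwise divide by $S+T$. $\square$

The main theorem follows by iteration.

**Theorem 1** (Global $L^2$ error bound). *Let Assumption 1 hold with $\rho<1$, and let $\tilde v_n$ be as in Section 4. There is a constant $C_0$, depending only on the control problem and on $\tilde a_0$, such that*

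$$\|\tilde v_n-V\|_2\le N(\tilde v_n-V)\le C_0\rho^n+\frac{3p}{\gamma(1-\rho)}\qquad(n\ge0). \tag{10}$$

*In particular, if $\tilde\kappa<1$, then (1) holds and the exact iterates satisfy $\|v_n-V\|_2\le C_0\tilde\kappa^n$.*

*Proof.* Set

$$C_0:=\tfrac2\gamma\sup\{(G_0,\varphi):\varphi\in C_c^\infty,\ N(\varphi)\le1\}.$$

This depends only on the problem and on $\tilde a_0$, and it is finite by (4) because $w_0\in H^1$. By (4), (5) and density, $N(w_0)\le C_0+2p_0/\gamma$. Iterating (6) now gives

$$N(w_n)\le C_0\rho^n+\frac3\gamma\sum_{j=0}^n\rho^{n-j}p_j,$$

which implies (10). The last two assertions follow from (3), with $p=0$ for the exact iterates. $\square$

## 6 DISCUSSION

The error equation sees the previous iterate through the gap $G_n$ and through a drift that (5) handles uniformly. It is therefore unnecessary to estimate the distance between two policies, or between exact and learned iterates. Strong concavity is used only at the true gradient $\nabla V$. The learned gradients may be arbitrarily large, and their greedy actions need not be unique.

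The truncation (8) is needed only to reach the full range $\rho<1$. Testing with $w_n$ alone and using $G_n\le h$ gives the factor $\rho/(2\sqrt2-2\rho)$, which is at most $\rho$ when $\rho\le\sqrt2-\frac12$.

As in the original theorem, $p_n$ bounds the residual on all of $\mathbb R^d$. Deducing such a bound from finitely many collocation points is a separate problem.

## A APPENDIX

### A.1 PROOF OF PROPOSITION 1

The function $a\mapsto b(x,a)\cdot\nabla V(x)$ and its gradient are both $\tilde BM$-Lipschitz. Hence $F_x$ is $\ell$-Lipschitz and $\mu$-strongly concave. Let $a^*(x)$ be its maximizer, where $G$ vanishes.

For $a\ne a^*(x)$, put $\tau:=|a^*(x)-a|$. Let $s\le\ell$ be the one-sided derivative of $F_x$ at $a$ in the unit direction of $a^*(x)-a$. Strong concavity, used at each end of this segment, gives

$$\frac\mu2\tau^2\le G(x,a)\le s\tau-\frac\mu2\tau^2\le\frac{s^2}{2\mu}. \tag{11}$$

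In particular, $0<\mu\tau\le s\le\ell$. Every point of $A$ thus lies within $\ell/\mu$ of $\bar a:=a^*(0)$. Since $b(x,\cdot)$ is $\tilde B$-Lipschitz, (i) follows.

In (ii), $F_x$ is the sum of a function maximized at $a$ and the function $b(x,\cdot)\cdot(\nabla V(x)-z)$. Therefore $s\le\tilde B|\nabla V(x)-z|$ as well, and (11) gives the claim. $\square$

### A.2 PROOF OF PROPOSITION 2

Let $X:=\|u\|_2$ and $Y:=\sqrt{\nu/(2\gamma)}\,\|\nabla u\|_2$. By Proposition 1(i), $b(\cdot,a)$ is the sum of $b(\cdot,\bar a)$ and a field bounded by $K$. Integrating by parts in the first summand only,

$$\mathcal E_a(u,u)\ge\gamma\|u\|_2^2+\tfrac\nu2\|\nabla u\|_2^2-K\|u\|_2\|\nabla u\|_2\ge\gamma\big(X^2+Y^2-\sqrt2XY\big).$$

The bracket equals $X^2/2+(Y-X/\sqrt2)^2$. It is thus at least $X^2/2$, and by symmetry at least $Y^2/2$. $\square$

Kim et al. (2025, Appendix A.1) instead bound the divergence of $x\mapsto b(x,a(x))$ by $B$, which does not follow from (A2). For $d=1$, $A=[-1,1]$, $b(x,a)=a$ and $a(x)=-\operatorname{sgn}x$, this divergence is $-2\delta_0$. The splitting above avoids differentiating the policy.

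### A.3 THE SOLUTION CLASS

The original proof uses the following two standard facts without comment. We include proofs to show that the weak formulation loses nothing.

**Equation (2) holds in distributions.** Put $P:=-\frac12\operatorname{tr}(\sigma\sigma^\top D^2)$. A test function touching $V\in C^1$ has the same gradient at the contact point. So $V$ is a viscosity solution of $PV=f$, where $f(x):=\max_AF_x-\lambda V(x)$ is continuous.

On a closed ball, choose smooth $f_j$ with $|f_j-f|<1/j$. Solve $Pu_j=f_j$ classically with boundary values $V$, and $P\psi=1$ with boundary values zero. The viscosity inequalities exclude an interior maximum of $V-u_j-\psi/j$ and an interior minimum of $V-u_j+\psi/j$. Thus $|V-u_j|\le\psi/j$, and letting $j\to\infty$ gives $PV=f$ in distributions.

**The errors belong to $H^1$.** Let $\rho<1$. Suppose that $u\in H^1_{\rm loc}$ has at most polynomial growth and $\mathcal L_au=f\in L^2$. We claim that $u\in H^1$.

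For $\varepsilon,\delta>0$, put $\eta:=(e^{-\varepsilon|x|}-\delta)^+$ and $U:=\|e^{-\varepsilon|x|}u\|_2<\infty$. Test the equation with the compactly supported function $\eta^2u$. By (5),

$$\tfrac\gamma2N(\eta u)^2\le\mathcal E_a(\eta u,\eta u)=(f,\eta^2u)+\int u^2\Big(\tfrac12|\sigma^\top\nabla\eta|^2-\eta\,b(\cdot,a)\cdot\nabla\eta\Big)dx\le\|f\|_2U+\tfrac\gamma4U^2,$$

provided that $\Lambda\varepsilon^2/2+B\varepsilon\le\gamma/4$. Letting $\delta\to0$ gives $U\le4\|f\|_2/\gamma$. Hence $N(\eta u)$ is bounded independently of $\varepsilon$ and $\delta$, and the claim follows as both tend to zero.

Under the original hypotheses, $\nabla V\in L^2$ because $C_R$ is finite, and $\sup_aL(\cdot,a)\in L^2$ by decay. Since $0\le G_0\le2B|\nabla V|+\sup_aL(\cdot,a)$, we have $G_0\in L^2$.

Finally, whenever $G_0\in L^2$ and the iterates are $H^1_{\rm loc}$ functions of at most polynomial growth, induction gives $w_n\in H^1$ for all $n$. Indeed, $G_n\in L^2$ implies $w_n\in H^1$ by (4) and the claim, and $w_n\in H^1$ implies $G_{n+1}\in L^2$ by Proposition 1(ii).
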